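# The Approximability of Batch-Mode Adaptive Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In batch-mode active learning, a policy selects $b$ items in each of $r$ rounds and observes their random states only at the end of the round. We ask how well an efficient policy can approximate the best policy of this kind. A constant factor has been believed attainable for every adaptive submodular utility. We show that the optimal ratio is exactly $1-e^{-1/b}$, for every fixed $b$, under a standard assumption of parameterized complexity. Our construction also gives an unconditional counterexample to the logarithmic expected-cost guarantee stated for the batch greedy policy. We then study set-adaptive submodular utilities, which include version space reduction and influence spread with full-adoption feedback. For this class, we improve the worst-case ratio from $1-e^{-(1-1/e)}\approx0.468$ to $0.52$, and we prove that $0.6$ is NP-hard to achieve. The ratio $1-1/e$, available for both non-adaptive and fully sequential selection, is therefore unattainable in between.

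## 1. Introduction

Adaptive submodularity (Golovin and Krause 2011) explains why greedy policies perform well in active learning and related problems. The theory assumes that feedback arrives after every selection, whereas in practice it often arrives in batches. For example, a learner with $b$ annotators sends out $b$ examples, waits for their labels, and only then chooses the next $b$. The natural benchmark for this learner is the best policy with the same batch size and number of rounds.

Two special cases are well understood. With one round, the problem is ordinary submodular maximization. With one item per round, it is adaptive submodular maximization. Greedy selection attains the optimal ratio $1-1/e$ in both.

For the general case, the standard argument (Chen and Krause 2013) regards a batch as one large item. Greedy finds a $(1-1/e)$-approximately best large item, which leads to the ratio $1-e^{-(1-1/e)}$. This leaves open what the best achievable ratio is, and in particular whether it is $1-1/e$.

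The argument also needs the marginal utility of a whole batch to diminish as observations accumulate. This property, called *set-adaptive submodularity*, does not follow from adaptive submodularity. We therefore treat the two classes separately and obtain three results.

- **An exact threshold under adaptive submodularity.** Batch greedy achieves $1-e^{-1/b}$, and no polynomial-time policy achieves more. The hardness holds for coverage utilities with an explicitly listed prior (Theorem 1).

- **A counterexample for minimum-cost coverage.** To reach an integer quota $Q$, batch greedy can need almost $Q$ rounds when two suffice. No polynomial-time policy has an $o(Q)$ guarantee unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2).

- **New bounds under set-adaptive submodularity.** Batch greedy achieves $0.52$ (Theorem 3), while $0.6$ is hard (Theorem 4). Thus neither $1-e^{-(1-1/e)}$ nor $1-1/e$ is the answer for this class. We do not determine its exact constant.

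## 2. Related Work

The ratio $1-1/e$ is due to Nemhauser et al. (1978) for sets and to Golovin and Krause (2011) for sequential policies. Feige (1998) proved it optimal.

Chen and Krause (2013) state that the expected cost of batch greedy for reaching a quota $Q$ is within $O(\log Q)$ of the best batch policy, for monotone submodular and adaptive submodular utilities. Theorem 2 refutes this general statement. It does not affect applications whose utilities are set-adaptive submodular. For two such applications, the worst-case ratio $1-e^{-(1-1/e)}$ has been established directly: the Gibbs error criterion (Cuong et al. 2013) and batched influence maximization (Han et al. 2018, Huang et al. 2020).

Set-adaptive submodularity is not new. It is the restriction of policy-adaptive submodularity (Fujii and Kashima 2016) to non-adaptive policies, and to our knowledge the name is due to Fujii (2020). Agarwal et al. (2019), Esfandiari et al. (2021) and Tang and Yuan (2021) compare batch policies with the *fully sequential* optimum. Lower bounds against that stronger benchmark do not imply ours.

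Our analysis of batch greedy uses a technique of Tang and Yuan (2020). For one batch followed by sequential selections, they interleave the phases of a greedy and an optimal policy and obtain the ratio $1/2$, extending an argument of Fisher et al. (1978). We combine many interleavings to pass $1/2$.

Our hard instances use several known devices:

- secrets uncovered one layer per round, as in Balkanski and Singer (2018);
- informative items of no value, as in Fujii and Sakaue (2019);
- linear secret sharing (Shamir 1979, Karchmer and Wigderson 1993);
- copies of Feige's instance whose future usefulness is hidden, as in Kapralov et al. (2013).

## 3. Preliminaries

We write $[m]=\{1,\dots,m\}$.

### 3.1. Items and States

Let $E$ be a finite set of items and $O$ a finite set of states. A random *realization* $\Phi:E\to O$ is drawn from a known prior. A *partial realization* $\psi$ assigns states to a subset $\operatorname{dom}(\psi)$ of the items. We view $\psi$ as a set of item-state pairs and write $\Phi\sim\psi$ if $\Phi$ agrees with it. Only partial realizations of positive probability are considered.

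The utility of a set $A$ under realization $\phi$ is $f(A,\phi)\ge0$, with $f(\emptyset,\phi)=0$.

### 3.2. Adaptive Submodularity and Monotonicity

**Definition 1.** The conditional expected marginal utility of $B\subseteq E$ is
$$\Delta(B\mid\psi)=\mathbb E\big[f(\operatorname{dom}(\psi)\cup B,\Phi)-f(\operatorname{dom}(\psi),\Phi)\mid\Phi\sim\psi\big].$$

**Definition 2.** The utility is *adaptive monotone* if $\Delta(\{e\}\mid\psi)\ge0$ for all $e$ and $\psi$. It is *set-adaptive submodular* if
$$\Delta(B\mid\psi)\ge\Delta(B\mid\psi')\qquad\text{for all }\psi\subseteq\psi'\text{ and }B\subseteq E\setminus\operatorname{dom}(\psi').\tag{1}$$
It is *adaptive submodular* if (1) holds whenever $|B|=1$.

All utilities in this paper are adaptive monotone and adaptive submodular. The identity
$$\Delta(B\cup\{e\}\mid\psi)-\Delta(B\mid\psi)=\mathbb E\big[\Delta(\{e\}\mid\psi\cup\Phi|_B)\mid\Phi\sim\psi\big]$$
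then shows that $\Delta(\cdot\mid\psi)$ is a monotone submodular set function. In particular, if (1) holds, it extends to sets $B$ that meet $\operatorname{dom}(\psi')$.

### 3.3. Policies

A *batch policy* $\pi$ selects at most $b$ items in each of $r$ rounds, using the states observed in earlier rounds. We put $k=rb$ and denote the expected final utility by $f_{avg}(\pi)$. Randomized policies are mixtures of deterministic ones, so there is a deterministic optimal batch policy $\pi^o$.

The *batch greedy policy* $\pi^g$ acts as follows in a round that starts with observations $\psi$.

1. Set $S=\emptyset$.
2. Repeat $b$ times: add to $S$ an item $e$ maximizing $\Delta(S\cup\{e\}\mid\psi)$, breaking ties by any fixed rule.
3. Select $S$ and observe its states.

Run $\pi^g$ and $\pi^o$ separately on the same realization. Let $S_i$ and $S^o_j$ be their batches, and let $\Psi_i$ and $\Psi^o_j$ be their observations after $i$ and $j$ rounds. Define
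$$F(i,j)=\mathbb E\,f\big(\operatorname{dom}(\Psi_i\cup\Psi^o_j),\Phi\big).$$
A nonempty event $\{\Psi_i=\psi,\ \Psi_j^o=\chi\}$ equals $\{\Phi\sim\psi\cup\chi\}$, and it fixes the next batch of both policies. Hence advancing $i$, $j$, or both by one increases $F$ by
$$\mathbb E\,\Delta(B\mid\Psi_i\cup\Psi^o_j),\qquad B=S_{i+1},\quad S^o_{j+1},\quad\text{or}\quad S_{i+1}\cup S^o_{j+1},\tag{2}$$
respectively. In particular, $F(i,r)\ge F(0,r)=f_{avg}(\pi^o)$.

### 3.4. Problem Statement

We seek the largest $\alpha$ for which a polynomial-time, possibly randomized, batch policy satisfies $f_{avg}(\pi)\ge\alpha f_{avg}(\pi^o)$ on all instances.

In the *oracle model*, the policy may evaluate $f$ and $\Delta(B\mid\psi)$ and may sample from any posterior. Our reductions implement these oracles in polynomial time. In the *explicit model*, the prior is given as a list of realizations and $f$ as an explicit coverage function.

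**Remark 1.** Two standard utilities satisfy (1).

For version space reduction, let $P_y$ be the prior mass of the hypotheses that agree with $\psi$ and label $B$ by $y$, and let $P=\sum_yP_y$. Then $\Delta(B\mid\psi)=P-\sum_yP_y^2/P$. Its derivative in $P_y$ is at least $(1-P_y/P)^2\ge0$, and further observations only decrease each $P_y$.

For independent cascades with full-adoption feedback, $\Delta(B\mid\psi)$ is the expected spread of $B$ after the active nodes are deleted. Further observations only delete more nodes.

### 3.5. Known Results

**Fact 1** (Arora et al. 1997, Bhattacharyya et al. 2021). Fix $\Gamma\ge1$. Given $v_0,v_1,\dots,v_N\in\mathbb F_2^M$ and an integer $\kappa\ge1$, consider the following two cases.

- YES: $v_0$ is a sum of at most $\kappa$ of $v_1,\dots,v_N$.
- NO: $v_0$ is not a sum of at most $\Gamma\kappa$ of them.

Distinguishing them is NP-hard, and it is W[1]-hard with parameter $\kappa$.

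**Fact 2** (Naor and Naor 1993, Alon et al. 1992). In time $\operatorname{poly}(L/\xi)$, one can construct a multiset in $\mathbb F_2^L$ on which every nontrivial character has mean at most $\xi$ in absolute value. By Fourier expansion, every affine subspace then has probability within $\xi$ of its uniform probability.

**Fact 3** (Feige 1998; see Kapralov et al. 2013). For every $\delta>0$, there is a constant $\ell$ for which the following is NP-hard. Given a family of $\ell$-element subsets of a set $W$ with $|W|=\ell b$, distinguish:

- YES: some $b$ of the sets partition $W$.
- NO: for every $y\ge0$, any $yb$ sets cover at most a $1-e^{-y}+\delta$ fraction of $W$.

The NO bound is usually written as $1-(1-1/b)^{yb}+\delta$, for $y$ up to any prescribed constant. Our form follows because instances with bounded $b$ are easy and the bound is trivial for $y\ge\ln(1/\delta)$.

## 4. The Optimal Ratio for the Adaptive Submodular Case

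We construct instances that contain a secret string. A policy that knows the string profits from every item in a batch. Any other policy learns one letter per round and profits from only one item per batch.

Take vectors as in Fact 1. Let $q$ be a power of two, $\Sigma=\mathbb F_2^{\log_2q}$ and $H=r\log_2q$. A realization is specified by a matrix $Z\in\mathbb F_2^{M\times H}$. Its *secret* is $\sigma=v_0^\top Z$, read as a string in $\Sigma^r$. There are two kinds of items.

- **Key items.** For each $h\in[N]$, there is an item with state $v_h^\top Z$. It collects no label.

- **Main items.** For each $x\in\Sigma^r$ and $i\in[k]$, there is an item $(x,i)$. If $x=\sigma$, its state is $\sigma$ and it collects the label $U_i$. Otherwise, let $j$ be the first position where $x$ and $\sigma$ differ. The state is then the prefix $\sigma_{\le j}$, and the item collects the label $G_j$.

An item and its state determine the label. Identify the labels with the sets
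$$U_i=\{\omega:\omega_0=i\},\qquad G_j=\{\omega:\omega_j=1\}$$
in the universe of all $\omega=(\omega_0,\dots,\omega_r)\in[k]^{r+1}$. Let $f$ be the fraction of the universe covered by the collected labels. For the quota problem we use a second utility,
$$f_Q=\min\{Q,\ \text{number of distinct labels collected}\}.$$
Both are monotone submodular functions of the selected item-state pairs.

Three lemmas describe these instances.

**Lemma 1.** *Under every prior on $Z$, both $f$ and $f_Q$ are adaptive monotone and adaptive submodular.*

*Proof:* We first show that $\psi$ determines the realized marginal utility of every item. Key items contribute zero. If $\psi$ has collected some $U_i$, then it reveals $\sigma$, and all labels are determined.

Otherwise, $\psi$ has collected $\{G_j:j\in J\}$ for some $J$, and it reveals $\sigma_{\le L}$, where $L=\max(J\cup\{0\})$. If $x$ does not extend this prefix, the label of $(x,i)$ is determined. If it does, the label is $U_i$ or some $G_j$ with $j>L$. Each such label adds exactly $(1-1/k)^{|J|}/k$ to $f$ and exactly $\mathbf 1[|J|<Q]$ to $f_Q$.

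Now let $\psi\subseteq\psi'$ and choose $\phi\sim\psi'$. Both conditional expected marginals equal the realized marginals under $\phi$. The lemma follows from monotonicity and submodularity for this fixed $\phi$. $\Box$

**Lemma 2.** *In the YES case, $f_{avg}(\pi^o)\ge1-\lceil\kappa/b\rceil/r$ under every prior.*

*Proof:* Spend $\lceil\kappa/b\rceil$ rounds on key items whose vectors sum to $v_0$. Their states sum to $\sigma$. In each remaining round, select $b$ new items $(\sigma,i)$. Each of them adds $1/k$. $\Box$

Call round $j$ *lucky* if its batch contains an item $(x,i)$ with $x_{\le j}=\sigma_{\le j}$. If none of the first $j$ rounds is lucky, they collect only labels from $\{G_1,\dots,G_j\}$.

**Lemma 3.** *Let $Z$ be uniform. Suppose that the vectors of the key items selected by a policy $\pi$ never span $v_0$. Then some round is lucky with probability at most $k/q$. Consequently,*
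$$f_{avg}(\pi)\le1-(1-1/k)^r+k/q.$$

*Proof:* We may assume that $\pi$ is deterministic. If no round before $j$ is lucky, the states of the main items selected so far depend only on $\sigma_{<j}$. The event that no round before $j$ is lucky is therefore a disjoint union of events of the form
$$\{\sigma_{<j}=w,\ \ v_h^\top Z=z_h\text{ for all }h\in A\}.$$
On each of them, $A$ is the set of selected key items and the $j$-th batch is fixed.

Since $v_0\notin\operatorname{span}\{v_h:h\in A\}$, the string $\sigma$ is uniform and independent of $(v_h^\top Z)_{h\in A}$. Thus $\sigma_j$ is uniform on each such event, and round $j$ is lucky with conditional probability at most $b/q$. Summing over $j$ proves the first claim. The second holds because $G_1\cup\dots\cup G_r$ has measure $1-(1-1/k)^r$. $\Box$

These lemmas yield the exact threshold.

**Theorem 1.** *For adaptive monotone and adaptive submodular utilities, the following hold.*

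*(a) $f_{avg}(\pi^g)\ge(1-e^{-1/b})f_{avg}(\pi^o)$.*

*(b) For every fixed $b\ge1$ and $\varepsilon>0$, no polynomial-time policy has ratio $1-e^{-1/b}+\varepsilon$, even in the explicit model, unless W[1] has randomized fixed-parameter algorithms.*

*(c) When $b$ is part of the input, no polynomial-time policy in the oracle model has ratio $(1+\varepsilon)/b$ for a fixed $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof:* (a) This is the usual greedy argument. Submodularity of $\Delta(\cdot\mid\psi)$ and adaptive submodularity give
$$\Delta(S^o_{j+1}\mid\Psi_i\cup\Psi^o_j)\le b\max_e\Delta(\{e\}\mid\Psi_i)\le b\,\Delta(S_{i+1}\mid\Psi_i).$$
Summing (2) over $j$, we obtain
$$f_{avg}(\pi^o)\le F(i,r)\le F(i,0)+k\big(F(i+1,0)-F(i,0)\big).$$
The ratio is therefore at least $1-(1-1/k)^r\ge1-e^{-1/b}$.

(b) Suppose a policy has ratio $\alpha=1-e^{-1/b}+\varepsilon\le1$. Let $C=\lceil5/\varepsilon\rceil$ and apply Fact 1 with $\Gamma=bC$. Set $r=C\kappa$, so that $k=\Gamma\kappa$. Let $q$ be the least power of two with $q\ge Ck$. Draw $Z$ from the multiset of Fact 2 with $\xi=2^{-(k+1)H}/C$. The items, the universe and the prior can all be listed in time polynomial in $MN$ times a function of $\kappa$.

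In the YES case, Lemma 2 shows that the policy earns at least
$$\alpha(1-1/C)\ge1-e^{-1/b}+4/C.$$

In the NO case, consider any deterministic policy. Its run is determined by $\sigma$ and the states of the at most $k$ key items it selects. This partitions the matrices into at most $2^{(k+1)H}$ affine subspaces, on each of which its utility is a constant in $[0,1]$. Its expected utility is thus within $1/C$ of that under uniform $Z$, where Lemma 3 applies. Moreover,
$$e^{-1/b}-(1-1/k)^r\le r/(2k^2)\le1/C.$$
So every policy earns at most $1-e^{-1/b}+3/C$.

Simulating the policy $O(C^2)$ times distinguishes the two cases with bounded error.

(c) We may assume $\varepsilon\le1$. Set $r=\Gamma=\lceil4/\varepsilon\rceil$ and $b=\kappa$. Let $q$ be the least power of two with $q\ge k^2$, and let $Z$ be uniform. There are polynomially many items. Each observation is an affine constraint on $Z$, so Gaussian elimination and enumeration of $\Sigma^r$ implement the oracles.

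In the YES case, the policy earns at least $(1+\varepsilon)(1-1/r)/b\ge(1+2/r)/b$. In the NO case, it earns at most $r/k+k/q\le(1+1/r)/b$. Polynomially many simulations distinguish these values. $\Box$

We now turn to minimum-cost coverage. Here a policy continues until its utility reaches the quota, and its cost is the expected number of batches.

**Theorem 2.** *Fix an integer $Q\ge2$ and $\varepsilon\in(0,1)$. Consider adaptive submodular utilities that are integer-valued, monotone and submodular on item-state pairs, and that have maximum $Q$ under every realization.*

*(a) On some such instance with $b=Q$, two batches always suffice, but batch greedy has cost at least $(1-\varepsilon)Q$ under every tie-breaking rule.*

*(b) No polynomial-time policy in the oracle model approximates the optimal cost within $(1-\varepsilon)Q/2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof:* Use $f_Q$ with $r=Q$, uniform $Z$, and the least power of two $q\ge2k/\varepsilon$. If $b\ge\max\{\kappa,Q\}$, two rounds suffice in the YES case: learn $\sigma$, then select $(\sigma,1),\dots,(\sigma,Q)$. On the other hand, a run with no lucky round among its first $Q-1$ needs at least $Q$ rounds.

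(a) Use a single key item, with $v_1=v_0\ne0$. We claim that greedy does not select it in a round $j<Q$ that is preceded by no lucky round. By induction, it has not been selected earlier, and the revealed prefix has length $L<j$.

Let $B$ be the main items added to the current batch so far. Since $q>b$, some string $x$ extends the revealed prefix and differs at position $L+1$ from every string in $B$. The event $\sigma=x$ has positive posterior probability. On this event, the utility after adding $B$ is at most $L+1<Q$, and $(x,1)$ adds one more. Thus some main item has positive expected marginal utility, whereas the key has zero. This proves the claim.

Apply Lemma 3 to the policy that follows greedy but stops before selecting the key. It shows that greedy needs at least $Q$ rounds with probability at least $1-\varepsilon/2$.

(b) Take $\Gamma=Q^2$ and $b=\max\{\kappa,Q\}$, so that $k\le\Gamma\kappa$. The oracles are implemented as in Theorem 1(c). Truncate the number of rounds at $Q$. Its expectation under the assumed policy is at most $(1-\varepsilon)Q$ in the YES case. By Lemma 3, it is at least $(1-\varepsilon/2)Q$ in the NO case. Simulation distinguishes the two. $\Box$

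**Remark 2.** The instance in part (a) shows why a batch cannot be treated as a single item. The batch $\{(x,1),\dots,(x,Q)\}$ initially has marginal utility close to $1$. Once the key reveals that $\sigma=x$, its marginal utility is $Q$. Yet the marginal utility of no individual item has increased.

## 5. Improved Bounds for the Set-Adaptive Submodular Case

### 5.1. A 0.52 Approximation Ratio

Assume (1). For each round $i$ of $\pi^g$, define
$$a_i=\mathbb E\,\Delta(S_i\mid\Psi_{i-1}),\qquad c_i=\mathbb E\max_{|B|\le b}\Delta(B\mid\Psi_{i-1}),\qquad d_i=\mathbb E\max_{|B|\le b}\Delta(S_i\cup B\mid\Psi_{i-1})-a_i.$$
By monotonicity, $d_i\ge0$ and $c_i\le a_i+d_i$.

The standard analysis uses only $a_i\ge(1-1/e)c_i$. Our first lemma shows that when this is nearly tight, the greedy batch has also removed much of the value of every other batch. The second lemma makes use of that fact.

**Lemma 4.** *For all $\tau\in[0,1]$, we have $a_i\ge(1-e^{-\tau})c_i+(1-\tau)d_i$.*

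*Proof:* Fix $\Psi_{i-1}$, and let $a,c,d$ be the corresponding conditional quantities. Let $\delta_1\ge\dots\ge\delta_b$ be the greedy increments within the batch. Let $g$ be the piecewise linear function with $g(0)=0$ and slope $b\delta_j$ on $((j-1)/b,\,j/b)$. On that interval, submodularity gives
$$c\le g((j-1)/b)+b\delta_j\le g(t)+g'(t),\qquad d\le b\delta_j=g'(t).$$
The first inequality implies $g(\tau)\ge(1-e^{-\tau})c$. The second implies $g(1)-g(\tau)\ge(1-\tau)d$. Add them, use $g(1)=a$, and take expectations. $\Box$

Rescale time to $[0,1]$. For $x\in[(i-1)/r,\,i/r)$, put $a(x)=ra_i$, $c(x)=rc_i$ and $d(x)=rd_i$. Let $A(x)=\int_0^xa$, so that $A(1)=f_{avg}(\pi^g)$.

**Lemma 5.** *For every measurable $w:[0,1]\to[0,1]$ and every $x\in[0,1)$,*
$$f_{avg}(\pi^o)\le A(x)+\int_0^xw(t)d(t)\,\mathrm dt+\Big(1-\int_0^xw(t)\,\mathrm dt\Big)c(x).$$

*Proof:* Apply (1) in (2) to discard the observations of $\pi^o$. This gives
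$$\begin{aligned}F(i+1,j)-F(i,j)&\le a_{i+1},\\ F(i+1,j+1)-F(i,j)&\le a_{i+1}+d_{i+1},\\ F(i,j+1)-F(i,j)&\le c_{i+1}.\end{aligned}\tag{3}$$

Fix $i<r$ and $J\subseteq[i]$. Starting from $(0,0)$, advance $\pi^g$ through $i$ rounds, and advance $\pi^o$ along with it in the rounds that belong to $J$. Then finish $\pi^o$. Summing (3) along this path, we obtain
$$f_{avg}(\pi^o)\le F(i,r)\le\sum_{j\le i}a_j+\sum_{j\in J}d_j+(r-|J|)c_{i+1}.$$

Now choose $J$ at random, including $j$ with probability $r\int_{(j-1)/r}^{j/r}w$. Taking expectations proves the lemma at $x=i/r$. Between $i/r$ and $(i+1)/r$, the right-hand side of the lemma has derivative
$$(1-w)a+w(a+d-c)\ge0,$$
so the inequality persists. $\Box$

**Theorem 3.** *For adaptive monotone and set-adaptive submodular utilities, and for all $b$ and $r$,*
$$f_{avg}(\pi^g)\ge0.52\,f_{avg}(\pi^o).$$

*Proof:* Normalize $f_{avg}(\pi^o)=1$, and apply Lemma 5 with $w=\mathbf 1_{[1/5,1]}$.

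For $x<1/5$, it gives $c\ge1-A$. Lemma 4 with $\tau=1$ then yields $A'\ge(1-1/e)(1-A)$, so
$$1-A(1/5)\le e^{-(1-1/e)/5}<0.882.\tag{4}$$
For $1/5\le x<1$, it gives
$$D(x):=1-A(x)-\int_{1/5}^xd(t)\,\mathrm dt\ \le\ (6/5-x)\,c(x).\tag{5}$$

Define the increasing function $z:[1/5,1]\to(0,1]$ by
$$z\Big(\frac{1+z}2\Big)^{6/5}=\frac1{(6-5x)^2}.$$
Then $z(1)=1$. Also $z(1/5)<0.084$, because $0.084\cdot0.542^{6/5}>1/25$. Put $\rho=(1-z)/2$ and $\tau=2z/(1+z)\in[0,1]$. Direct calculation and logarithmic differentiation give
$$(1-\rho)\tau=z,\qquad(1-\rho)(1-\tau)=\rho,\qquad\frac{z'}2\Big(\frac65-x\Big)=\frac z{1+3\tau/5}.\tag{6}$$

We also have $1-e^{-\tau}\ge\tau/(1+3\tau/5)$ on $[0,1]$. Indeed, the cubic Taylor lower bound on $e^\tau$ gives
$$e^\tau\Big(1-\frac{2\tau}5\Big)\ge1+\frac{3\tau}5+\tau^2\Big(\frac1{10}-\frac\tau{30}-\frac{\tau^2}{15}\Big)\ge1+\frac{3\tau}5.$$

Consider the potential $P=A+\rho D$. By Lemma 4, (5) and (6), almost everywhere
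$$P'=(1-\rho)a-\rho d-\frac{z'}2D\ \ge\ \frac{zc}{1+3\tau/5}-\frac{z'}2\Big(\frac65-x\Big)c=0.$$
Using (4), we conclude that
$$A(1)=P(1)\ge P(1/5)=1-\frac{1+z(1/5)}2\big(1-A(1/5)\big)>1-0.542\cdot0.882>0.52.\qquad\Box$$

**Remark 3.** Suppose instead that the rounds have arbitrary prescribed sizes $b_1,\dots,b_r$, and define $c_i$ and $d_i$ using $b_i$. The middle inequality of (3) still holds for $i=j$, and Lemma 4 with $\tau=0$ gives $d_i\le a_i$. Hence batch greedy has ratio at least $1/2$ for every schedule.

### 5.2. Hardness of Ratio 0.6

We build $m$ copies of a hard coverage instance, called *sectors*, which renew themselves after each round. One hidden sector can supply the entire utility, while the others share a cap. A policy that identifies the hidden sector late must concentrate its batches there, and it then pays for overlaps between its sets.

Let $m=2^{12}$ and $r=3m^2$. From one SAT formula, produce an instance of Fact 1 with $\Gamma=r$ and an instance of Fact 3 with $\delta=1/m^2$. Both are YES instances or both are NO instances.

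We may assume $\kappa=b$. To arrange this, take the direct sum of $b$ copies of the first instance and the disjoint union of $\kappa$ copies of the second. Both gaps are preserved, the second by concavity of $1-e^{-y}$.

Put $k=rb$ and $\eta=1/(mk)$. Let $q=|\Sigma|$ be the least power of two with $q\ge\ell/\eta^2$. The instance has the following parts.

- **Hidden sector and key items.** Let $Z\in\mathbb F_2^{M\times\log_2m}$ be uniform, and read $i^*=v_0^\top Z$ as an element of $[m]$. Key item $h$ has state $v_h^\top Z$.

- **Chains.** Each pair $(i,u)\in[m]\times W$ has an independent uniform string $\sigma^{i,u}\in\Sigma^r$, called a chain.

- **Shares.** Each position of each chain carries a Shamir share of $i^*$ with threshold $T=(r/3-m)|W|$. That is, the shares are values at distinct nonzero points of a random polynomial of degree less than $T$ with constant term $i^*$, over a sufficiently large field of characteristic two. Any $T$ shares determine $i^*$. Fewer than $T$ shares are uniform, even given $Z$.

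- **Main items.** A main item consists of a sector $i$, a set $S$ of the family, and a string $x^u\in\Sigma^r$ for each $u\in S$. For each such $u$, its state reveals the letters and shares of chain $(i,u)$ up to and including the first mismatch with $x^u$. If there is no mismatch, it reveals the whole chain.

For a selected set $A$, let $n_i\in[0,1]$ be the fraction of the $r|W|$ positions in sector $i$ that $A$ reveals. Define
$$R(n)=(1-n_{i^*})\max\Big\{\frac23,\ \prod_{i\ne i^*}(1-n_i)\Big\},\qquad f(A,\Phi)=1-(1-\eta)^{|A|}R(n).$$

Since $m$, $r$ and $\ell$ are constants, there are polynomially many items. Observations are affine constraints on uniform bits, so posterior sampling is efficient. Given $\psi$, the chains are independent of each other and of $i^*$. We can therefore compute $\Delta(B\mid\psi)$ exactly: enumerate $\Sigma^r$ for each chain, convolve the revealed counts within each sector, and sum over $i^*$ and the polynomially many vectors $n$.

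We say that a set $B$ *guesses* at $\psi$ if one of its strings agrees with the corresponding chain on the revealed prefix and also on the next unrevealed letter. Given $\psi$, this has probability at most $\ell|B|/q$.

**Lemma 6.** *The utility $f$ is adaptive monotone and set-adaptive submodular.*

*Proof:* Monotonicity is immediate.

Consider the nonnegative, nonincreasing functions $P$ on $[0,1]^m$ whose decrements $P(n)-P(n+\nu)$, for $\nu\ge0$, are nonincreasing in $n$. This class contains $1-n_i$. It is closed under products, because the decrement of $P_1P_2$ is
$$P_1(n)\big(P_2(n)-P_2(n+\nu)\big)+P_2(n+\nu)\big(P_1(n)-P_1(n+\nu)\big).$$
It is closed under taking the maximum with a constant $\theta$, because the resulting decrement is $\min\{P(n)-P(n+\nu),\,(P(n)-\theta)^+\}$. Hence it contains $R$, for each value of $i^*$.

It suffices to prove (1) when $\psi'$ has exactly one more item than $\psi$. Fix $B$ disjoint from $\operatorname{dom}(\psi')$. Let $\chi\in\{\psi,\psi'\}$, and let $n$ be its vector of revealed fractions.

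Say that $B$ *advances* a chain at $\chi$ if the chain is not fully revealed and one of the corresponding strings in $B$ extends its revealed prefix. Let $\nu_i\le1/r$ be the number of advanced chains in sector $i$, divided by $r|W|$. Selecting $B$ increases $n$ by at least $\nu$, and by exactly $\nu$ unless $B$ guesses.

The values $R(n)$ and $R(n+\nu)$ are determined by $\chi$. If $\chi$ reveals at least $T$ positions, then it determines $i^*$. Otherwise $\sum_i(n_i+\nu_i)\le1/3$, so the product attains the maximum in the definition of $R$, and neither value depends on $i^*$.

Put $\beta=(1-\eta)^{|B|}$ and
$$\widetilde\Delta(\chi)=(1-\eta)^{|\chi|}\Big[(1-\beta)R(n)+\beta\big(R(n)-R(n+\nu)\big)\Big].$$
This is the realized gain of $B$ when it does not guess. A guess can only increase the gain, and by at most $(1-\eta)^{|\chi|}\beta R(n)$. Since $1-\beta\ge\eta|B|\beta$ and $\ell/q\le\eta^2$, it follows that
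$$\widetilde\Delta(\chi)\le\Delta(B\mid\chi)\le(1+\eta)\widetilde\Delta(\chi).$$

Evaluate $\widetilde\Delta(\psi)$ and $\widetilde\Delta(\psi')$ using one value of $i^*$ consistent with $\psi'$. Passing from $\psi$ to $\psi'$ can only increase $n$. It can only decrease $\nu$, since a chain advanced at $\psi'$ is also advanced at $\psi$. By the properties of $R$, the bracket does not increase. Therefore
$$\Delta(B\mid\psi')\le(1+\eta)(1-\eta)\widetilde\Delta(\psi)\le\Delta(B\mid\psi).\qquad\Box$$

**Lemma 7.** *In the YES case, $f_{avg}(\pi^o)\ge1-1/r$. In the NO case, $f_{avg}(\pi^o)\le0.596+4/m$.*

*Proof:* In the YES case, learn $i^*$ from at most $b$ key items in the first round. In each later round, select the $b$ sets of the partition in sector $i^*$, with strings that extend the revealed prefixes. This advances every unfinished chain of that sector. At the end $n_{i^*}\ge1-1/r$, so $f\ge1-1/r$.

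In the NO case, let $\mathcal E$ be the event that no batch of $\pi^o$ guesses. It fails with probability at most $\ell k/q\le1/m$. A batch that does not guess reveals at most one new position per chain, and at most $\ell b=|W|$ in total.

Let $by_{it}$ be the number of items selected from sector $i$ in round $t$, so that $\sum_iy_{it}\le1$. Put
$$X=\frac1r\sum_{t\le r/3}y_{i^*t},\qquad Y=\frac1r\sum_{t>r/3}y_{i^*t}.$$

Suppose that $t\le r/3-m$ and that no earlier batch has guessed. Then the policy has seen fewer than $T$ shares, and its key vectors do not span $v_0$. So $i^*$ is uniform given its observations, and $y_{i^*t}$ has conditional expectation at most $1/m$. Consequently,
$$\mathbb E[X\mathbf 1_{\mathcal E}]\le\frac1{3m}+\frac mr\le\frac1m.\tag{7}$$

Let $h_i=\frac1r\sum_te^{-y_{it}}$. On $\mathcal E$, Fact 3 applied to each round gives $1-n_i\ge h_i-1/m^2$. By Jensen's inequality and $e^{-y}\ge1-y$,
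$$\prod_{i\ne i^*}h_i\ge e^{Y-1},\qquad h_{i^*}\ge\frac13-X+\frac23e^{-3Y/2}.$$
Since $R$ is nonincreasing and $1$-Lipschitz in each coordinate, on $\mathcal E$ we have
$$R(n)\ge\Big(\frac13+\frac23e^{-3Y/2}\Big)\max\Big\{\frac23,\ e^{Y-1}\Big\}-X-\frac1m.$$

The product on the right decreases in $Y$ while $e^{Y-1}\le2/3$. After that point it equals $(e^Y+2e^{-Y/2})/(3e)$, which increases. Its minimum is therefore
$$\frac29+\frac49\Big(\frac{2e}3\Big)^{-3/2}>0.404.$$

Finally, $f\le1-R(n)+k\eta$, so $f\le0.596+X+2/m$ on $\mathcal E$. Combining this with (7) and the failure probability of $\mathcal E$ proves the claim. $\Box$

**Theorem 4.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy in the oracle model has ratio $0.6$ for all adaptive monotone and set-adaptive submodular utilities. This holds even for a constant number of rounds.*

*Proof:* By Lemma 6, our instances belong to this class. By Lemma 7, such a policy earns more than $0.599$ in the YES case and less than $0.597$ in the NO case. A constant number of simulations would then decide SAT with bounded error. $\Box$

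## 6. Conclusion

We determined the approximability of batch-mode adaptive submodular maximization. Against the best policy with batch size $b$, the optimal ratio is $1-e^{-1/b}$, and the corresponding quota problem admits no efficient logarithmic guarantee. Guarantees that are independent of $b$ thus require a stronger assumption.

Under set-adaptive submodularity, batch greedy achieves $0.52$, and no efficient policy achieves $0.6$. The exact constant for this class remains open. So does the question of whether particular utilities, such as version space reduction, allow the ratio $1-1/e$.
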